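# Simultaneous lifting of controllable tautological control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one trajectory-preserving morphism preserves the controllability of all systems at once. Let $\Phi:M\to N$ be a proper real analytic submersion, with connected fibres of dimension $k\ge1$, onto a connected manifold of dimension $n\ge2$. A connection for $\Phi$ lifts every tautological control system on an open subset of $N$, without adding inputs. We prove that a real analytic connection which lifts all controllable smooth systems, on all connected open subsets of $N$, to controllable systems exists if and only if $k\ge 2n-3$. If the connection need only lift the real analytic systems, then $k\ge n-1$ is necessary, and it is sufficient for product bundles. On product bundles, $k\ge n-2$ suffices for real analytic systems of second-order type with at least two degrees of freedom.

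## 1 Introduction

Maps between control systems are used in two directions. One may project a system to a smaller state space, as in the theory of abstractions and quotients [1], [2], or lift it to a larger one. Xia [3] studies lifting for the tautological control systems of Lewis [4]. In [3, Theorem 2] a trajectory-preserving morphism is obtained from a real analytic connection on a vector bundle. In [3, Theorem 3] reachability of a given system is lifted along a proper submersion, by adjoining all vector fields tangent to the fibres.

A morphism of tautological control systems is, by definition, the restriction of linear operators acting on all vector fields over all open sets. It can therefore be applied to systems other than the one for which it was built. This suggests the following problem.

Let $\Phi:M\to N$ be a proper real analytic submersion with connected fibres of dimension $k\ge1$, where $N$ is connected of dimension $n\ge2$.

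(i) Is there a real analytic connection whose horizontal lift takes *every* controllable smooth system, on every connected open subset of $N$, to a controllable system? (ii) Does the answer change if only real analytic systems are to be lifted?

No vector fields are adjoined, and the connection is chosen before the system. Controllability refers to piecewise constant controls. Precise definitions are in Section 2.

The main result is Theorem 4. The answer to (i) is yes exactly when $k\ge2n-3$, whatever the topology of $\Phi$. Thus it is the small fibres that cause failure. The number comes from a count: a section that is parallel along some plane field satisfies $2k$ equations in $k+2(n-2)$ unknown functions. For (ii) this count gives the wrong answer. On a product bundle the exact condition is $k\ge n-1$, and a suitable connection is given by an explicit formula.

Earlier work that we know of treats one system at a time. Over a connected base of dimension at least two, a connected principal bundle has a connection with full holonomy [5, Chapter II, §8]. This concerns the single system of all vector fields. Hafassa, Mortada, Chitour and Kokkonen [6] show that holonomy can drop when loops must be tangent to a controllable distribution, and ask when it does not. Chitour, Grong, Jean and Kokkonen [7] compute this horizontal holonomy for a given equiregular distribution. San Martin and Crouch [8] pass from accessibility to controllability on principal bundles with compact group. To our knowledge, neither the simultaneous problem nor the two bounds appear in the literature.

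Several of our tools are classical. We use the maximal rank argument of Krener [10], normal reachability as in Sussmann [11], and recurrence as in Lobry [9] and in [8]. The generic absence of invariant submanifolds is analogous to the results of [12], [13] on totally geodesic submanifolds. The invariant sections we construct are partially horizontal submanifolds in the sense of Gromov [14]. Correcting endpoints along a regular horizontal curve is a standard device in that subject.

Section 2 fixes notation and collects known results. Section 3 proves the existence and nonexistence theorems, and translates them to ordinary control systems and horizontal holonomy. Section 4 treats systems of second-order type.

## 2 Preliminaries

Manifolds are real analytic, Hausdorff, second countable and without boundary. "Analytic" means real analytic, and $\nu\in\{\infty,\omega\}$. Submanifolds are smooth, nonempty, embedded and of pure dimension, but need not be closed. Unless stated otherwise, $\Phi$, $n$ and $k$ are as in Section 1. We put $M_x=\Phi^{-1}(x)$, and call a submanifold $S\subseteq M$ *fibred* if $\Phi|S$ is a submersion.

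**Definition 1** [4]. A $C^\nu$-*tautological control system* is a pair $\mathfrak H=(V,\mathscr G)$. Here $V$ is a manifold, and $\mathscr G$ assigns to each open $U\subseteq V$ a set of $C^\nu$ vector fields on $U$, compatibly with restriction. We call these the *fields* of $\mathfrak H$.

A *trajectory* is a finite concatenation of integral curves of fields, run forward in time. We write $\mathcal R_{\mathfrak H}(x)$ for the set of endpoints of trajectories from $x$. The system is *controllable* if $\mathcal R_{\mathfrak H}(x)=V$ for all $x$. The reversed system, with fields $-Y$, is then controllable too.

A *transition map* is a composition $\phi^{Y_l}_{t_l}\circ\dots\circ\phi^{Y_1}_{t_1}$ of flows of fields, with $l\ge0$ and $t_i>0$. Its value at a fixed initial point, as a function of the $t_i$, is an *endpoint map*. The partial derivatives of an endpoint map are the velocities of the pieces, transported to the final point. A trajectory is *normal* if these vectors span the tangent space.

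A *connection* is a smooth distribution $H$ complementary to $\ker T\Phi$. The horizontal lift of $Y$ is denoted by $Y^H$. If $V\subseteq N$ is open, the lift of $\mathfrak H=(V,\mathscr G)$ is
$$\mathfrak H^H=(\Phi^{-1}(V),\mathscr F),\qquad \mathscr F(U)=\{Y^H|U : Y\in\mathscr G(\Phi(U))\}.$$
When $H$ is of class $C^\nu$, the rule $\Phi^\#(Y)=Y^H$ defines a trajectory-preserving morphism from $\mathfrak H^H$ to $\mathfrak H$, as in [3, Theorem 2]. Since $\Phi$ is proper, every trajectory lifts over its whole time interval.

**Definition 2.** A connection $H$ of class $C^\nu$ is $C^\nu$-*universal* if $\mathfrak H^H$ is controllable for every connected open $V\subseteq N$ and every controllable $C^\nu$-tautological control system $\mathfrak H$ on $V$.

In fibred coordinates $(x,z)\in\mathbb R^n\times\mathbb R^k$ we write $\xi^H=(\xi,A(x,z)\xi)$ and $\theta=dz-A\,dx$. For constant $\xi,\eta$ the curvature is
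$$\Omega(\xi,\eta)=\theta([\xi^H,\eta^H])=-d\theta(\xi^H,\eta^H).$$
A fibred submanifold is locally a graph $v=s(x,u)$, where $z=(u,v)$. The field $Y^H$ is tangent to it exactly when
$$C(x,u)Y(x)=0,\qquad C=A^v-\partial_us\,A^u-\partial_xs, \tag{1}$$
with $A$ evaluated on the graph. For a section $z=s(x)$ this reads $\nabla s(Y)=0$, where $\nabla s=ds-A(x,s)$.

Besides textbook results, such as Thom transversality and the Cauchy–Kovalevskaya theorem, we use the following.

**Proposition 1.**

(a) [15], [16] *A manifold embeds analytically in a Euclidean space. Analytic sections of an analytic vector bundle are dense in the smooth sections for the strong $C^\infty$ topology.*

(b) (Oka; see [17]) *The kernel of a matrix of analytic functions is a locally finitely generated sheaf.*

(c) [18] *A family of analytic vector fields partitions the manifold into immersed leaves, whose tangent spaces are the values of the Lie algebra it generates. These leaves are the orbits of the family.*

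(d) [10] *A bracket-generating family has a normal trajectory from every point.*

The next fact is essentially due to Sussmann [11]. We prove it because our fields are only locally defined.

**Proposition 2.** *Let $\mathfrak H$ be controllable on $V$, with $\dim V=n\ge2$. Then any two points are joined by a normal trajectory, and at some point two fields of $\mathfrak H$ are linearly independent.*

*Proof.* Let $r$ be the largest rank of an endpoint map. Prolonging a trajectory at either end does not lower the rank, so any two points are joined by a trajectory of rank $r$. Let $\Lambda_x$ be the span of all vectors $(T_x\psi)^{-1}Y(\psi(x))$, with $\psi$ a transition map and $Y$ a field. Then $\dim\Lambda_x\ge r$.

If an endpoint map $e$ has rank $r$ at $t$, then $\Lambda_{e(t)}\subseteq\operatorname{im}T_te$. Otherwise, appending $\psi$ and a short arc of $Y$ would raise the rank. Hence $\Lambda$ is a smooth distribution of constant rank $r$ with an integral manifold through every point. Trajectories stay in its leaves, so $r=n$.

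The fields have no common zero. If no two were independent anywhere, they would span a line field, and trajectories would stay in its leaves. ∎

## 3 Universal connections

### 3.1 Reachability of lifted systems

**Proposition 3.** *Let $H$ be a $C^\nu$ connection and $\mathfrak H$ a controllable $C^\nu$ system on $V$. Let $p\in\Phi^{-1}(V)$ and $x\in V$. Then $\mathcal R_{\mathfrak H^H}(p)$ contains a fibred submanifold $S$, with $x\in\Phi(S)$, to which all fields of $\mathfrak H^H$ are tangent. If $\nu=\omega$, one can also arrange that some bracket-generating family on $\Phi(S)$ has its lifts tangent to $S$.*

The last assertion needs proof, since a controllable presheaf of analytic fields need not be bracket-generating anywhere.

*Proof.* Take an endpoint map $e$ of $\mathfrak H^H$ from $p$ and a point where its rank is the largest possible. The image of a small neighbourhood of that point is a $C^\nu$ submanifold $S'$. For any transition map $\psi$, all lifted fields are tangent to $\psi(S')$, since otherwise the rank could be raised.

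Carry the germ of $S'$ along the lift of a normal trajectory. The transported velocities are tangent to the resulting germ. So this germ is fibred, and it stays fibred under further transition maps. Now carry it along the lift of a second normal trajectory $x(t)$, $0\le t\le T$, ending at $x$. Call the germs $S_t$. Then $S=S_T$ proves the first assertion.

Let $\nu=\omega$. Let $\mathcal D_t$ be the module of analytic germs of vector fields at $x(t)$ whose lifts are tangent to $S_t$. Let $L_t\subseteq T_{x(t)}N$ be the space of values of the Lie algebra it generates.

Fix $t_0$ and represent $S_{t_0}$ as a graph $v=s(x,u)$ over a product of balls. For $t$ near $t_0$, $S_t$ is a germ of the same graph, because the fields that move it are tangent to it. If (1) holds for $u$ in an open set, it holds for all $u$ by analyticity.

Choose finitely many $u_j$ so that the matrix obtained by stacking the $C(x,u_j)$ has the largest possible generic rank. A germ killed by this matrix is killed by every $C(x,u)$, first at generic $x$ and then by continuity. By Proposition 1(b), finitely many analytic fields $W_j$ generate $\mathcal D_t$ for all $t$ near $t_0$.

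Thus $L_t$ is the tangent space at $x(t)$ to a leaf of the family $\{W_j\}$. The fields of $\mathfrak H$ are locally combinations of the $W_j$, so their flows preserve the leaves. It follows that the flows along the trajectory carry the spaces $L_t$ onto one another. Each $L_t$ contains the velocity, so normality gives $L_T=T_xN$. Take the $W_j$ belonging to $t_0=T$ and shrink $S$. ∎

A *fibre volume* is a smooth positive density along the fibres. A connection *preserves* it if parallel transport does.

**Proposition 4.** *Let $H$ preserve a fibre volume and let $\mathfrak H$ be controllable. If all reachable sets of $\mathfrak H^H$ and of its reversed system have nonempty interior, then $\mathfrak H^H$ is controllable.*

*Proof.* Let $O^+(p)$ and $O^-(p)$ be the interiors of the two reachable sets from $p$. They are forward and backward invariant respectively, so they meet every fibre over $V$.

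Fix $x\in V$. Parallel transports along closed trajectories at $x$ form a semigroup $\Gamma$ of volume-preserving diffeomorphisms of $M_x$. Each set $\Gamma p$ has interior in $M_x$. Hence the group generated by $\Gamma$ has open orbits, and it is transitive because $M_x$ is connected.

Let $p,p'\in\Phi^{-1}(V)$ and $O=O^+(p)\cap M_x$. For $\gamma\in\Gamma$, the set $\gamma O$ lies in $O$ and has the same finite volume. So it is dense in $O$, and $\gamma\overline O=\overline O$. Transitivity gives $\overline O=M_x$. Therefore $O$ meets $O^-(p')$, and $p'$ is reachable from $p$. ∎

### 3.2 Existence of universal connections

We start with an analytic, fibrewise form of Moser's argument [19].

**Proposition 5.** *There are an analytic fibre volume $\mu$ and an analytic connection preserving it.*

*Proof.* Give $M$ an analytic Riemannian metric and let $H'$ be orthogonal to the fibres. Parallel transport along coordinate rays gives analytic local trivialisations $U\times F$. So the Riemannian fibre density, normalised to have mass one on each fibre, is analytic. Call it $\mu$.

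For $\xi\in T_xN$, the derivative of $\mu$ along $\xi^{H'}$ is $\beta(\xi)\mu$, where $\beta(\xi)$ has mean zero on $M_x$. Let $h(\xi)$ be the solution of mean zero of $\Delta_xh=\beta(\xi)$, where $\Delta_x=\operatorname{div}\operatorname{grad}$ on $M_x$. Then $\xi^H=\xi^{H'}-\operatorname{grad}h(\xi)$ preserves $\mu$.

It remains to see that $h$ is analytic on $U\times F$ when $\xi$ is a coordinate field. Since $F$ is compact, $\Delta_x$, $\mu_x$ and $\beta$ extend holomorphically in $x$. The operator $h\mapsto\Delta_xh+\int h\,\mu_x$ from $W^{2,2}(F)$ to $L^2(F)$ is invertible for real $x$, hence for nearby complex $x$. So $h$ extends holomorphically in $x$, and $\Delta_xh=\beta$ persists. Then
$$\Big(\Delta_x+\sum_i\partial_{x_i}\partial_{\bar x_i}\Big)h=\beta .$$
This is an elliptic equation with analytic data, so $h$ is analytic. ∎

Fix such a $\mu$. Let $\mathcal C_\mu$ be the space of smooth connections preserving it, with the strong $C^\infty$ topology. In this subsection we use analytic fibred charts in which $\mu=|dz|$. They are obtained by replacing $z_1$ with an integral of the density. In such charts, $H\in\mathcal C_\mu$ means that the columns $A_i$ of $A$ have zero divergence in $z$.

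A vertical bivector field $B$ has an invariantly defined divergence $\delta B$, with components $\sum_b\partial_{z_b}B^{ab}$. The field $\delta B$ is divergence-free. For $k\ge2$, the Poincaré lemma shows that every divergence-free vertical field is locally of this form.

**Theorem 1.** *Let $k\ge2n-3$. Then there is an open dense subset of $\mathcal C_\mu$ which consists of $C^\infty$-universal connections and contains an analytic connection.*

*Proof.* Let $J_r$ be the vector space of $r$-jets at the origin of matrices $A$ with divergence-free columns. Call a jet *bad* if some representative admits a fibred submanifold $S$ through the origin, of codimension $c\ge1$, and two vector fields, independent at $x=0$, whose lifts are tangent to $S$. We claim that the codimension of the set of bad jets tends to infinity with $r$.

After permuting coordinates, $S$ is a graph $v=s(x,u)$ with $v\in\mathbb R^c$, over $d=n+k-c$ variables. After recombining the two fields with function coefficients, we may assume
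$$Y_a=\partial_{x_a}+\sum_{j\ge3}y_{aj}(x)\partial_{x_j},\qquad a=1,2.$$
Fix the $(r+1)$-jet of $s$ and the $r$-jets of the $y_{aj}$. The $r$-jets of the equations (1) for $Y_1,Y_2$ are then $2c\binom{d+r}{d}$ affine conditions on $J_r$.

These conditions are independent. Indeed, for $a=1,2$ we may add to $A_a$ any field $h_a(x,u)\cdot\partial_v$. Such a field is divergence-free, and it adds $h_a$ to $CY_a$.

Letting the jets of $s$ and $y$ vary, we find that the bad jets of this type lie in a semialgebraic set of codimension at least
$$2c\binom{d+r}{d}-c\binom{d+r+1}{d}-2(n-2)\binom{n+r}{n}.$$
If $c<k$, then $d>n$ and the leading term is $c\,r^d/d!$. If $c=k$, it is $(k-2n+4)r^n/n!$. Both are positive, which proves the claim. Fix $r$ so that all bad jets lie in a closed semialgebraic set $\mathcal B$ of codimension greater than $n+k$.

Cover $M$ by a locally finite family of compact sets, each contained in a chart. Let $\mathcal O\subseteq\mathcal C_\mu$ consist of the connections whose $r$-jets at all points of these compact sets, translated to the origin, avoid $\mathcal B$. This set is open.

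Let $k\ge2$ and $H_0\in\mathcal C_\mu$. Consider the connections $H_0+\delta B$, where $B$ is a section of $\Phi^*T^*N\otimes\Lambda^2\ker T\Phi$. At each point, the affine map from $(r+1)$-jets of $B$ to $J_r$ is onto. By Thom transversality, $H_0+\delta B\in\mathcal O$ for an open dense set of $B$. Hence $\mathcal O$ is dense. Taking $H_0$ from Proposition 5 and $B$ analytic, by Proposition 1(a), gives an analytic element of $\mathcal O$.

If $k=1$, the $A_i$ depend only on $x$, and the divergence-free fields on the fibres form an analytic line bundle over $N$. The same argument applies with one-forms valued in this bundle in place of $\delta B$.

Finally let $H\in\mathcal O$ and let $\mathfrak H$ be controllable. Apply Proposition 3 at a point $x$ where two fields of $\mathfrak H$ are independent. As $H$ has no bad jet, $S$ is open in $M$. The same holds for the reversed system, and Proposition 4 applies. ∎

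For analytic systems, a special connection does better than this count. Let $F$ be a manifold and $E$ a finite-dimensional space of analytic vector fields on it, with basis $X_1,\dots,X_l$. For a submanifold $\Sigma\subseteq F$ of positive codimension, consider the subspace of fields in $E$ tangent to $\Sigma$. Let $\kappa(E)$ be the least codimension in $E$ of such a subspace.

**Lemma 1.** *Let $F$ be compact and connected, of dimension $k\ge1$, with an analytic positive density. There is a space $E$ of divergence-free fields with $\kappa(E)\ge k$.*

*Proof.* For $k=1$, take the span of a nonzero divergence-free field. Let $k\ge2$. By compactness and Proposition 1(a), finitely many analytic bivector fields span the $k$-jets of bivector fields at every point. Let $E$ be spanned by their divergences. Then $E$ realises every divergence-free $(k-1)$-jet at every point.

If $\Sigma$ has dimension zero, tangency imposes at least $k$ independent conditions. Otherwise $\Sigma$ is locally a graph $v=s(u)$. The fields $h(u)\cdot\partial_v$ show that the $(k-1)$-jet along $\Sigma$ of the normal component $X^v-\partial_us\,X^u$ is arbitrary for $X\in E$. This again gives at least $k$ conditions. ∎

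By Proposition 1(a) there are analytic functions $f,g$ on $N$ with $df\wedge dg\not\equiv0$. This form is then nonzero on a dense open set. Define a connection on $N\times F$ by
$$\xi^H=\xi+dg(\xi)\,a(f),\qquad a(\tau)=\sum_{j=1}^l\tau^jX_j. \tag{2}$$
In the next proposition $F$ need not be compact.

**Proposition 6.** *Let $H$ be given by (2), and let $S\subseteq N\times F$ be fibred. Let $\mathcal D$ be a bracket-generating family of smooth vector fields on $\Phi(S)$ whose lifts are tangent to $S$. Then $S$ is open in each of the following cases:*

(a) $\kappa(E)\ge n-1$;

(b) *$\kappa(E)\ge n-2$, and $df\wedge dg$ vanishes on every pair of fields of $\mathcal D$.*

*Proof.* Work on an open set $U\subseteq\Phi(S)$ where $df\wedge dg\ne0$, shrinking it when needed. Replace $\mathcal D$ by the $C^\infty(U)$-module it generates. Not all of $\mathcal D$ annihilates $g$, so we may assume that $Yg=1$ for some $Y\in\mathcal D$. Put $f_i=Y^if$ for $i\ge0$.

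Suppose that every $Z\in\mathcal D$ with $Zg=0$ annihilates every $f_i$. Taking $Z=W-(Wg)Y$, we get $Wf_i=f_{i+1}\,Wg$ for all $i$ and all $W\in\mathcal D$. This system of identities passes to brackets. Hence $df=f_1\,dg$, a contradiction.

So there is a least $\rho\ge0$ such that $Zf_\rho\not\equiv0$ for some $Z\in\mathcal D$ with $Zg=0$. In case (b) we have $Zf=-(df\wedge dg)(Y,Z)=0$, so $\rho\ge1$. Shrink $U$, normalise $Zf_\rho=1$, and put $Y'=Y-f_{\rho+1}Z$.

Let $\Psi=(g,f_0,\dots,f_\rho):U\to\mathbb R^{\rho+2}$. Under $\Psi\times\mathrm{id}_F$, the lifts of $Y'$ and $Z$ are related to
$$T=\partial_g+\sum_{i<\rho}f_{i+1}\partial_{f_i}+a(f_0)\qquad\text{and}\qquad\partial_{f_\rho}.$$
We have
$$[\partial_{f_i},T]=\partial_{f_{i-1}}\quad(1\le i\le\rho),\qquad(\operatorname{ad}\partial_{f_0})^jT=a^{(j)}(f_0)\quad(j\ge1).$$
In particular $\Psi$ is a submersion. Forming the same brackets of the two lifts, we obtain fields
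$$W_j+a^{(j)}(f),\qquad j=1,\dots,l,$$
tangent to $S$, where $W_j$ is a vector field on $U$ with $T\Psi(W_j)=0$.

Fix $x\in U$. By triangularity, the fields $a^{(j)}(f(x))$ form a basis of $E$. The vectors $W_j(x)$ lie in a space of dimension $n-2-\rho$. Each relation $\sum c_jW_j(x)=0$ gives a field $\sum c_ja^{(j)}(f(x))$ tangent to $S\cap(\{x\}\times F)$. These fields form a subspace of $E$ of codimension at most $n-2-\rho<\kappa(E)$. So $S\cap(\{x\}\times F)$ is open in $F$, and $S$ has full dimension. ∎

**Theorem 2.** *Let $M=N\times F$, where $F$ is compact and connected of dimension $k\ge n-1$. With $E$ as in Lemma 1, the connection (2) is $C^\omega$-universal.*

*Proof.* The connection is analytic and preserves the density of $F$. Let $\mathfrak H$ be a controllable analytic system. By Propositions 3 and 6(a), all reachable sets of $\mathfrak H^H$ and of its reverse have interior. Apply Proposition 4. ∎

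### 3.3 Nonexistence of universal connections

By a *driftless system* we mean the system generated by all linear combinations of finitely many vector fields. The next theorem makes no assumption on the curvature.

**Theorem 3.** *Let $H$ be a connection that is analytic on some nonempty open subset of $M$.*

(a) *If $k\le n-2$, there are a connected open set $V\subseteq N$, a controllable analytic driftless system on $V$, and a section over $V$ whose image is invariant under the lifted system.*

(b) *If $k\le2n-4$, the same holds with a smooth driftless system with two inputs.*

*In both cases the lifted system is not controllable.*

We begin with a reduction. In the open set where $H$ is analytic, take a point at which the Lie algebra generated by $H$ has maximal rank. By the Frobenius theorem, it has a local analytic integral manifold through this point. This manifold is fibred and $H$ is tangent to it. It suffices to find the section inside it, and passing to it does not increase $k$.

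If the new fibre dimension is zero, we have a horizontal section. Any controllable system then serves, for instance the driftless one generated by $\partial_{x_1}$ and $\sum_{j\ge2}x_1^{j-2}\partial_{x_j}$.

So, until Theorem 3 is proved, we assume that $M$ is an open box in $\mathbb R^n\times\mathbb R^k$ and that $H$ is analytic and bracket-generating. In both cases $1\le k\le2n-4$, so $n\ge3$. We write $x=(t,y)$ with $y\in\mathbb R^{n-1}$.

For $\pi=(p,\eta,w)\in M\times\mathbb R^{n-1}\times\mathbb R^{k\times(n-2)}$, consider the linear equation
$$\Omega_p\big((0,\xi),(1,\eta)\big)=wc,\qquad(\xi,c)\in\mathbb R^{n-1}\times\mathbb R^{n-2}. \tag{3}$$
Let $\mathcal P$ be the dense open set of $\pi$ at which both this equation and the matrix $w$ have their generic rank. Over $\mathcal P$ the solutions form an analytic vector bundle.

At each point of $\mathcal P$ there is a solution with $\xi\ne0$. This is clear if $w$ is onto. Otherwise $w$ is injective, and any nonzero solution will do. One exists because there are $2n-3>k$ unknowns. Hence near each point of $\mathcal P$ there is an analytic solution $(\xi(\pi),c(\pi))$ with $\xi\ne0$.

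Call $(p,\eta)$ *good* if $(p,\eta,w)\in\mathcal P$ for some $w$. Good pairs form a dense open set.

Let $\gamma(t)=(x(t),z(t))$ be a horizontal curve with $x(t)=(t,y(t))$. For a variation through horizontal curves, put $v=\delta z-A\,\delta x$. Differentiating $\dot z=A\dot x$ gives $\dot v=\partial_z(A\dot x)v+\Omega(\delta x,\dot x)$. Let $R(t)$ be a fundamental matrix of the homogeneous equation. Then
$$\frac{d}{dt}(R^{-1}v)=K(t)\xi,\qquad K(t)\xi:=R(t)^{-1}\Omega_{\gamma(t)}\big((0,\xi),\dot x(t)\big), \tag{4}$$
where $(0,\xi)=\delta x-\delta x_1\,\dot x$.

**Lemma 2.** *There is an analytic horizontal curve of this form, on an open interval $I$, such that every $(\gamma(t),\dot y(t))$ is good and, on every open subinterval, the images of the $K(t)$ span $\mathbb R^k$.*

*Proof.* The fields $(1,\eta)^H$, with $\eta$ constant, are bracket-generating. So they have a normal trajectory. Regard it as a solution of $\dot x=u$, $\dot z=Au$ on a fixed time interval. Changing the duration of a piece has the same effect as rescaling $u$ on it. Hence the map from $u\in L^2$ to the final point is a submersion at this control.

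This map is $C^1$ in the control and the initial point. We may therefore replace $u$ by a nearby polynomial with $u_1=1$, and then perturb so that the initial pair $(\gamma,\dot y)$ is good.

Submersivity gives variations that vanish initially and have an arbitrary final value of $v$. By (4), the images of the $K(t)$ span $\mathbb R^k$. As $K$ is analytic, they do so on every subinterval. Take a short initial subinterval, and translate time so that $x_1=t$. ∎

We fix this curve $\gamma$.

*Proof of Theorem 3(a).* Choose distinct times $t_j$ and vectors $e_j$ such that the $K(t_j)e_j$ form a basis of $\mathbb R^k$. Take a polynomial $e(t)$ with $e(t_j)=e_j$. By analyticity, the vectors $K(t)e(t)$ span $\mathbb R^k$ on every subinterval.

Since $k+1\le n-1$, there are an interval $[a,b]\subset I$ and a constant $(n-1)\times k$ matrix $P$ such that $e(t)$ and the columns of $P$ are independent on $[a,b]$. Choose an analytic $G(t)$ with $GP=\mathrm{Id}$ and $Ge=0$. For $\varepsilon>0$ define
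$$s(t,y)=z(t)+A(\gamma(t))\big(0,y-y(t)\big)+\varepsilon^{-1}R(t)G(t)\big(y-y(t)\big).$$
Along $x(t)$ we have $\nabla s(\dot x)=0$ and $\nabla s(0,\xi)=\varepsilon^{-1}RG\xi$. So near this arc, $D=\ker\nabla s$ is an analytic distribution complementary to the constant subspace $\Pi=\{0\}\times\operatorname{im}P$. In particular it has an analytic frame. We show that the driftless system defined by this frame has an open orbit.

Let $u$ be a smooth function vanishing at $a$ and $b$. For small $\lambda$ there is a unique curve $x_\lambda$ tangent to $D$ that starts at $x(a)$ and is congruent to $x+\lambda u\,(0,e)$ modulo $\Pi$. Write its variation at $\lambda=0$ as $(0,\varepsilon P\zeta+ue)$. The curves $(x_\lambda,s(x_\lambda))$ are horizontal, and their variation has $v=R\zeta$. By (4),
$$\dot\zeta=\varepsilon KP\zeta+uKe,\qquad\zeta(a)=0.$$
For $\varepsilon=0$ the map $u\mapsto\zeta(b)$ is onto. Hence it is onto for small $\varepsilon>0$.

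Fix such an $\varepsilon$. The endpoints of a suitable $k$-parameter family of these curves then form a submanifold with tangent space $\Pi$ at $x(b)$. Applying the flows of the frame, we fill a neighbourhood of $x(b)$. So the orbit $V$ of $x(a)$ is open. The system is controllable on $V$, and its lift preserves the graph of $s$. ∎

For (b) we construct sections parallel along a plane field near several points of $\gamma$, and then join them.

**Lemma 3.** *Let $t_0\in I$. Near $x(t_0)$ there are a section $s$ and vector fields $Y,Z$ in $\ker\nabla s$ with $dt(Y)=1$, $dt(Z)=0$ and $Z\ne0$, such that $x(t)$ is an integral curve of $Y$ and $s(x(t))=z(t)$.*

*Proof.* Choose $w_0$ with $\pi_0=(\gamma(t_0),\dot y(t_0),w_0)\in\mathcal P$. Take an analytic solution $(\xi(\pi),c(\pi))$ of (3) near $\pi_0$ with $\xi\neq0$. Let $P$ be an $(n-1)\times(n-2)$ matrix whose columns complete $\xi(\pi_0)$ to a basis.

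We seek a map $\sigma=(t,y,z)$ into $M$ and a function $b$ with values in $\mathbb R^{n-2}$. Both depend on $(t,\tau,q)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ near $(t_0,0,0)$. Put
$$Y=\partial_t+b\cdot\partial_q,\qquad\eta=Yy,\qquad w=\theta(\partial_q\sigma),\qquad\pi=(\sigma,\eta,w),$$
and consider the system
$$\partial_\tau\sigma=(0,\xi(\pi))^H,\qquad\partial_\tau b=c(\pi). \tag{5}$$

At $\tau=0$ take $b=0$, and let $\sigma(\cdot,0,q)$ be a horizontal lift of $t\mapsto x(t)+(0,Pq)$. Choose its value at $t_0$ affine in $q$, so that $\sigma(t,0,0)=\gamma(t)$ and $w=w_0$ at $(t_0,0,0)$. The right sides of (5) are analytic in the unknowns and their first derivatives in $t$ and $q$. The Cauchy–Kovalevskaya theorem gives a local analytic solution.

We check that $T\sigma(Y)$ is horizontal. Let $\alpha=\sigma^*\theta$ and $h=\alpha(Y)$, so that $T\sigma(Y)=(1,\eta)^H+h\cdot\partial_z$. Since $\alpha(\partial_\tau)=0$,
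$$\begin{aligned}\partial_\tau h&=d\alpha(\partial_\tau,Y)+\alpha([\partial_\tau,Y])\\&=-\Omega\big((0,\xi),(1,\eta)\big)+d\theta\big((0,\xi)^H,h\cdot\partial_z\big)+wc.\end{aligned}$$
By (3), this is a homogeneous linear equation for $h$. As $h=0$ at $\tau=0$, we get $h\equiv0$.

At $(t_0,0,0)$ the derivative of $\Phi\circ\sigma$ has columns $(1,\dot y)$, $(0,\xi)$ and $(0,P)$, so it is invertible. The image of $\sigma$ is therefore locally the graph of a section $s$. Transfer $Y$ and $Z=\partial_\tau$ to the base by $\Phi\circ\sigma$. ∎

A *tube* is a smooth map $\sigma(t,q)=(t,y(t,q),z(t,q))$, defined for $t$ in a subinterval of $I$ and $q$ near $0$ in $\mathbb R^{n-1}$, with the following properties:

- $\sigma(t,0)=\gamma(t)$;
- each curve $\sigma(\cdot,q)$ is horizontal;
- the matrix $J(t)=\partial_qy(t,0)$ has positive determinant.

**Lemma 4.** *Let $a<b$ lie in $I$, and let $\sigma^-,\sigma^+$ be tubes defined near $a$ and $b$ respectively. There is a tube over a neighbourhood of $[a,b]$ that agrees with $\sigma^-$ near $(a,0)$ and with $\sigma^+$ near $(b,0)$.*

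*Proof.* Choose a smooth path $J_0$ in $GL^+(n-1)$ that agrees with $J^\pm$ near the ends. As $n-1\ge2$, we can make it the identity on one subinterval and a nonscalar constant on another. Using cutoff functions, choose a smooth $y(t,q)$ that agrees with $y^\pm$ near the ends, with $y(t,0)=y(t)$ and $\partial_qy(t,0)=J_0$.

For any such family, lift the curves horizontally starting from $\sigma^-$, and put
$$m(q)=z(b,q)-z^+(b,q).$$
Then $m(0)=0$. We shall modify $y$ inside $(a,b)$ to achieve $m\equiv0$, keeping $\det J>0$.

We claim that the matrices $K(t)J_0(t)E$, with $t\in(a,b)$ and $E$ nilpotent, span $\mathbb R^{k\times(n-1)}$. Suppose $\operatorname{tr}(LKJ_0E)=0$ for all of them. Nilpotent matrices span the traceless ones, so $LK(t)J_0(t)$ is always scalar. Thus $LK$ is scalar on the first subinterval, and everywhere by analyticity. On the second subinterval this scalar must vanish. Lemma 2 gives $L=0$, proving the claim.

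Consequently there are nilpotent matrices $E_j$ and bump functions $\chi_j$, with disjoint supports in $(a,b)$, such that the matrices $\int\chi_jKJ_0E_j\,dt$ form a basis. Add $\sum\lambda_j\chi_jJ_0E_jq$ to $y$. By (4), this changes $m'(0)$ by
$$R(b)\sum_j\lambda_j\int\chi_jKJ_0E_j\,dt.$$
So we can choose the $\lambda_j$ to make $m'(0)=0$. The new matrix is $J=J_0(\mathrm{Id}+\sum\lambda_j\chi_jE_j)$. It has the same determinant as $J_0$, however large the $\lambda_j$ are, because the second factor is unipotent at each $t$.

Finally choose smooth $e_1,\dots,e_k$, compactly supported in $(a,b)$, such that the vectors $\int Ke_j\,dt$ form a basis of $\mathbb R^k$. Add $\sum\ell_j(q)e_j(t)$ to $y$. By (4) and the implicit function theorem, there is a smooth $\ell$ with $\ell(0)=0$ that makes $m\equiv0$ near $q=0$. Since $m'(0)$ was already zero, $\ell'(0)=0$ and $J$ is unchanged. Uniqueness of horizontal lifts gives agreement with $\sigma^+$ near $(b,0)$. ∎

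*Proof of Theorem 3(b).* Choose $t_1<\dots<t_{n-1}$ in $I$. Lemma 3 gives $s_i,Y_i,Z_i$ near $x(t_i)$. Choose $L_i\in GL^+(n-1)$ whose $i$th column is the $y$-component of $Z_i(x(t_i))$. Follow the integral curves of $Y_i$ through the points $x(t_i)+(0,L_iq)$, and lift them by $s_i$. This gives a tube $\sigma_i$ near $t_i$.

By Lemma 4, there is one tube $\sigma$ that agrees with each $\sigma_i$ near $(t_i,0)$. Take an open interval $I'\supset[t_1,t_{n-1}]$ that is relatively compact in its time domain. For a small ball $B$, the map $\Phi\circ\sigma$ is a diffeomorphism from $I'\times B$ onto an open set $V$. Indeed, it preserves $t$, and $J(t)$ is invertible on the closure of $I'$. So $\sigma(I'\times B)$ is the graph of a section $s$ over $V$.

Use $(t,q)$ as coordinates on $V$. Then $Z_i=\partial_{q_i}$ at $(t_i,0)$. Shrink $B$ so that the fields $Z_i(t_i,\cdot)$ form a frame on $B$, and so that $s=s_i$ on a slab around each $\{t_i\}\times B$. Put
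$$Y=\partial_t,\qquad Z=\sum_i\chi_i(t)Z_i,$$
where the $\chi_i$ have disjoint supports within these slabs and $\chi_i(t_i)=1$. Both fields lie in $\ker\nabla s$. Hence the lift of $\dot x=u_1Y+u_2Z$ preserves the graph of $s$.

Using $\pm Y$ we can change $t$ freely. On the slice $t=t_i$ we can move $q$ along $\pm Z_i(t_i,\cdot)$. These fields form a frame on the connected set $B$, so the system is controllable on $V$. ∎

We return to the standing assumptions on $\Phi$ and answer the questions of Section 1.

**Theorem 4.** *Let $\Phi:M\to N$ be a proper analytic submersion, with connected fibres of dimension $k\ge1$, onto a connected manifold of dimension $n\ge2$.*

(i) *An analytic $C^\infty$-universal connection exists if and only if $k\ge2n-3$.*

(ii) *An analytic $C^\omega$-universal connection exists only if $k\ge n-1$. If $\Phi$ is the projection of a product, this condition is also sufficient.*

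(iii) *The $C^\infty$-universal connections contain an open dense subset of $\mathcal C_\mu$ if $k\ge2n-3$, and have empty interior in $\mathcal C_\mu$ otherwise.*

*Proof.* Everything except the last clause follows from Theorems 1, 2 and 3. For that clause, by Theorem 3(b), it suffices to approximate any $H\in\mathcal C_\mu$ by elements that are analytic on some open set.

If $k\ge2$, write $A=\delta B$ in a small chart. Add $\delta(\chi(B'-B))$, where $\chi$ is a fixed cutoff function equal to one on a ball and $B'$ is a polynomial approximating $B$. If $k=1$, then $A=A(x)$. In that case add $\chi(x)(A'-A)$, extended over whole fibres, where $A'$ is a polynomial approximating $A$. ∎

*Example 1.* Let $E$ be the space of rotation fields on the sphere $S^k$. At a given point, the value of such a field and its skew-symmetric covariant derivative can be prescribed freely. Tangency to a submanifold of dimension $j<k$ therefore imposes at least $(k-j)+j(k-j)\ge k$ conditions. So $\kappa(E)\ge k$.

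For $N=\mathbb R^3$ and $F=S^2$, the connection (2) with $f=x_1$ and $g=x_2$ is
$$\dot z=\dot x_2\,(x_1,x_1^2,x_1^3)\times z. \tag{6}$$
Every controllable analytic system on a domain of $\mathbb R^3$ remains controllable when (6) is adjoined. By Theorem 3(b), some controllable smooth system with two inputs does not, and no other analytic connection on $\mathbb R^3\times S^2$ avoids this.

*Remark 1.* Two related questions are not settled here. We do not know whether, for $k\le2n-4$, some smooth connection that is nowhere analytic can be $C^\infty$-universal. We also do not know which nontrivial bundles have a $C^\omega$-universal connection when $n-1\le k\le2n-4$.

### 3.4 Correspondence with ordinary control systems and horizontal holonomy

An ordinary system $\dot x=Y_u(x)$ defines a globally generated tautological control system. Its lift is associated with $\dot p=Y_u^H(p)$. This is a lift in the sense of [3, Section 3.3], with the identity as lifting function on controls. The systems produced in Theorem 3 are ordinary ones. Hence Theorem 4 remains true if Definition 2 is restricted to ordinary control systems with piecewise constant controls.

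For a principal connection and a distribution $D$ on the base, the *horizontal holonomy group* consists of the parallel transports along loops tangent to $D$ [6], [7].

**Corollary 1.** *Let $G$ be a connected Lie group of positive dimension, and let $N$ be connected of dimension $n\ge2$. The following are equivalent.*

(a) *Some analytic principal connection on $N\times G$ has horizontal holonomy group $G$ for every smooth bracket-generating distribution on every connected open subset of $N$.*

(b) *Every proper subalgebra of the Lie algebra of $G$ has codimension at least $n-1$.*

*Proof.* Assume (b), and let $E$ be the space of right-invariant fields. Those tangent to a submanifold of positive codimension form a proper subalgebra, so $\kappa(E)\ge n-1$. The connection (2) is principal.

Let $D$ be bracket-generating on a connected open set $V$. The orbits of its lift are immersed submanifolds to which all brackets of lifted fields are tangent [20]. So they are locally fibred, and by Proposition 6(a) they are open. Hence $V\times G$ is a single orbit, which gives (a).

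Conversely, take a proper subalgebra of codimension $k\le n-2$. The left cosets of the corresponding connected subgroup foliate $G$, and right-invariant fields descend to a local leaf space. So any analytic principal connection induces a local analytic connection with $k$-dimensional fibres.

The proof of Theorem 3(a) is local. It gives a controllable analytic distribution whose lift to $N\times G$ is tangent to a submanifold of positive codimension. By Proposition 1(c), the distribution is bracket-generating and its lift has more than one orbit. Its horizontal holonomy group is therefore not $G$. ∎

## 4 Control systems of second-order type

Let $Q$ be a connected manifold of dimension $d\ge2$, with tangent bundle $\pi:TQ\to Q$. Following [3], a control-affine system
$$\dot v=Y_0(v)+\sum_iu_iY_i(v),\qquad u_i\in\mathbb R, \tag{7}$$
on an open subset of $TQ$ is of *second-order type* if $T\pi(Y_0(v))=v$ and $T\pi(Y_i)=0$ for $i\ge1$.

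We attach to it a variable $z\in F$ by a kinematic constraint, as one attaches the orientation of a rolling body. Fix analytic functions $f,g$ on $Q$ with $df\wedge dg\not\equiv0$. With $x=\pi(v)$, the constraint is
$$\dot z=dg(\dot x)\sum_{j=1}^lf(x)^jX_j(z). \tag{8}$$
Since $n=2d$, Theorem 2 requires $k\ge2d-1$. The second-order structure saves one dimension.

**Theorem 5.** *Let $F$ be compact and connected of dimension $k\ge2d-2$, and let $X_1,\dots,X_l$ be a basis of a space $E$ as in Lemma 1. For every controllable analytic system (7) of second-order type on a connected open set $V\subseteq TQ$, the system (7), (8) is controllable on $V\times F$.*

*Proof.* The system (7), (8) is the lift of (7) by the connection (2) built from $f\circ\pi$ and $g\circ\pi$. The fields of (7) are analytic and globally defined on $V$. By Proposition 1(c), controllability makes them bracket-generating.

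All these fields have the same image under $T\pi$, so $\pi^*(df\wedge dg)$ vanishes on every pair of them. The same is true for the reversed system. By Propositions 3 and 6(b), all reachable sets of the lift and of its reverse have interior. Proposition 4 finishes the proof. ∎

*Remark 2.* For $k=2d-2$, Theorem 4(ii) shows that no analytic connection on $TQ\times F$ does this for all controllable analytic systems. The second-order hypothesis therefore cannot be dropped.

*Example 2.* Take $Q=\mathbb R^2$ and $F=S^2$. Every controllable analytic system of second-order type in the plane, including those with a single input, remains controllable when a point of the sphere is coupled to it by (6).

## References

1. Pappas, G.J., Lafferriere, G., Sastry, S.: Hierarchically consistent control systems. IEEE Trans. Automat. Control 45, 1144–1160 (2000)
2. Tabuada, P., Pappas, G.J.: Quotients of fully nonlinear control systems. SIAM J. Control Optim. 43, 1844–1866 (2005)
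3. Xia, Q.: Morphisms of tautological control systems. Math. Control Signals Systems (2017), doi:10.1007/s00498-017-0201-1; arXiv:1908.03562
4. Lewis, A.D.: Tautological Control Systems. Springer (2014)
5. Kobayashi, S., Nomizu, K.: Foundations of Differential Geometry, vol. I. Interscience (1963)
6. Hafassa, B., Mortada, A., Chitour, Y., Kokkonen, P.: Horizontal holonomy for affine manifolds. arXiv:1411.0226
7. Chitour, Y., Grong, E., Jean, F., Kokkonen, P.: Horizontal holonomy and foliated manifolds. arXiv:1511.05830
8. San Martin, L., Crouch, P.E.: Controllability on principal fibre bundles with compact structure group. Systems Control Lett. 5, 35–40 (1984)
9. Lobry, C.: Controllability of nonlinear systems on compact manifolds. SIAM J. Control 12, 1–4 (1974)
10. Krener, A.J.: A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. SIAM J. Control 12, 43–52 (1974)
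11. Sussmann, H.J.: Some properties of vector field systems that are not altered by small perturbations. J. Differential Equations 20, 292–315 (1976)
12. Murphy, T., Wilhelm, F.: Random manifolds have no totally geodesic submanifolds. arXiv:1703.09240
13. Lytchak, A., Petrunin, A.: About every convex set in any generic Riemannian manifold. J. Reine Angew. Math. 782, 235–245 (2022)
14. Gromov, M.: Carnot–Carathéodory spaces seen from within. In: Sub-Riemannian Geometry, Progr. Math. 144, 79–323. Birkhäuser (1996)
15. Grauert, H.: On Levi's problem and the imbedding of real-analytic manifolds. Ann. of Math. 68, 460–472 (1958)
16. Hirsch, M.W.: Differential Topology. Springer (1976)
17. Cartan, H.: Variétés analytiques réelles et variétés analytiques complexes. Bull. Soc. Math. France 85, 77–99 (1957)
18. Nagano, T.: Linear differential systems with singularities and an application to transitive Lie algebras. J. Math. Soc. Japan 18, 398–404 (1966)
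19. Moser, J.: On the volume elements on a manifold. Trans. Amer. Math. Soc. 120, 286–294 (1965)
20. Sussmann, H.J.: Orbits of families of vector fields and integrability of distributions. Trans. Amer. Math. Soc. 180, 171–188 (1973)
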